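# The Phase Transition for Distributed Online Tracking of a Spike under Delayed, Subquadratic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of a drifting covariance spike in dimension $p$ by $L$ nodes with heterogeneous aspect ratios. The nodes have unlimited memory and computing power, but their messages are delayed and contain $o(p^2)$ bits. We determine the exact asymptotic accuracy of the best protocol, at every node and in every round, and attain it with messages of $O(p\log p)$ bits. This gives an explicit analogue of the BBP threshold for networks, for general delays and general stationary Gaussian drift. If the drift decorrelates exponentially, the threshold lies strictly between those of the best single node and of the pooled data. A network that needs to cooperate then has a finite critical delay, beyond which every subquadratic protocol loses the spike although exchanging raw data would retain it. The converse rests on a transport inequality, which shows that a short message reveals almost nothing beyond a bounded number of matrix–vector products.

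**MSC2020 subject classifications:** Primary 62H25; secondary 62B10, 68Q11

## 1 Introduction

Consider trading venues or sensor stations that monitor a common high-dimensional factor. The factor moves, so old observations lose their value. Each site may see too little data to follow it alone. The sites can store and reanalyse their own records, and they can exchange vectors, but covariance matrices are too large to transmit and messages take time to arrive. When can such a network follow the factor at all?

Yan, Hu, Zhang and Li (2026) brought together the distributed, online and high-dimensional aspects of this problem. Their nodes estimate the leading directions locally, evaluate Rayleigh quotients on fresh batches, and correct for misalignment before aggregating. They assume that each node is above its own Baik–Ben Arous–Péché (BBP) threshold and that the covariance is nearly constant over a memory window. Cooperation then serves to reduce variance. We remove both assumptions, so that cooperation decides whether there is a direction to work with.

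For centralized data the limits are well understood. The transition in the spiked model of Johnstone (2001) is described by Baik, Ben Arous and Péché (2005) and Paul (2007). Reeves (2020) computed the mutual information for very general collections of correlated low-rank signals. Sharp thresholds for correlated spikes were obtained by Li (2025), Du, Hu and Lepsveridze (2026) and Yang, Sen and Lu (2026). Bienstock et al. (2022) gave minimax rates under adversarial drift. None of these results restricts communication.

Distributed PCA has been analysed through particular procedures (Garber, Shamir and Srebro, 2017; Fan et al., 2019). Lower bounds for arbitrary bit-limited procedures typically identify orders of magnitude, and concern static parameters (Braverman et al., 2016; Dudeja and Hsu, 2024; Pensia et al., 2027). Sharper results hold when the data are accessed only through matrix–vector products (Simchowitz, El Alaoui and Recht, 2018). In particular, approximate message passing (AMP) is exactly optimal among first-order methods (Celentano, Montanari and Wu, 2020; Montanari and Wu, 2024). These results do not cover a node that sees its whole data matrix and sends an arbitrary function of it.

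We prove exact optimality in this unrestricted class and solve the resulting tracking problem. Let $\lambda$ be the spike, $c_\ell$ the aspect ratio of a batch at node $\ell$, $K$ the autocorrelation of the direction, and $d_{j\ell}$ the delay from $j$ to $\ell$. Write $\rho$ for the spectral radius and put

$$
\Lambda=\inf_{z\ge1}\ \Big(\sum_{k\in\mathbb Z}K(k)^2z^k\Big)\ \rho\Big(\Big[\frac{\lambda^2}{c_j}\,z^{-d_{j\ell}}\Big]_{\ell,j}\Big).\tag{1}
$$

If $\Lambda>1$, messages of $O(p\log p)$ bits sustain tracking from an arbitrarily weak initial hint. If $\Lambda<1$, every protocol with $o(p^2)$ bits per message loses the spike. With unlimited messages, the infimum is replaced by the value at $z=1$, in which the delays do not appear.

Section 2 states the model and Section 3 the protocol. Section 4 gives the main results, and Section 5 their consequences for network design. Section 6 discusses limitations. All proofs are in the Appendix.

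## 2 Model Setup and Problem Formulation

We write $|\cdot|$ for the Euclidean norm, and $P_U$, $P_U^\perp$ for the projections onto a subspace $U$ and its complement. Entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$, and $\mathcal N$ is the standard Gaussian law. Unless stated otherwise, $p\to\infty$ with all other parameters fixed, including the number of rounds. Constants $C$ do not depend on $p$, on the protocol, or on the tuning parameter $N$ of Section 3.

### 2.1 Drifting Spiked Covariance Model

**Assumption 1.** The vectors $v_1,v_2,\ldots\in\mathbb R^p$ are centred and jointly Gaussian, with $\mathbb E\,v_sv_t^\top=K(s-t)I_p$, $K(0)=1$ and $K(1)\ne0$.

**Assumption 2.** In round $t$, node $\ell\le L$ receives the $n_\ell\times p$ matrix

$$
X_{\ell,t}=\Theta_{\ell,t}+Z_{\ell,t},\qquad \Theta_{\ell,t}=\sqrt{\lambda/p}\;a_{\ell,t}v_t^\top ,
$$

where $\lambda>0$ and $p/n_\ell\to c_\ell\in(0,\infty)$. All nodes also know a hint $y_0=\sqrt{g_0}\,v_1+\xi_0$ with $g_0>0$. The entries of $a_{\ell,t}$, $Z_{\ell,t}$ and $\xi_0$ are independent standard normal variables, independent of $(v_t)$.

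Given $v_t$, the rows of $X_{\ell,t}$ have covariance $I_p+\lambda v_tv_t^\top/p$, whose spike is $\lambda+o_{\mathbb P}(1)$. We put

$$
\kappa_\ell=\lambda^2/c_\ell,\qquad q(k)=K(k)^2,\qquad \hat q(z)=\sum_{k\in\mathbb Z}q(k)z^k\in(0,\infty].
$$

The BBP condition for one batch is $\kappa_\ell>1$.

### 2.2 Distributed Protocols with Delays

**Assumption 3.** The delays are integers with $d_{\ell\ell}=0$, $1\le d_{j\ell}\le\bar d<\infty$ for $j\neq\ell$, and $d_{i\ell}\le d_{ij}+d_{j\ell}$.

In a *$B$-bit protocol*, node $\ell$ emits a message $M_{\ell,t}\in\{0,1\}^B$ in round $t$. The message is an arbitrary measurable function of the node's *information*, which consists of

- the hint and a shared random seed;
- all its own batches $X_{\ell,1},\dots,X_{\ell,t}$;
- all messages $M_{j,s}$ with $j\ne\ell$ and $s+d_{j\ell}\le t$.

Its estimates are functions of the same information. All model parameters are known. Communication along the edges of a connected graph is covered by taking $d$ to be the graph distance. A central server is covered by equal delays, since each node can repeat the server's computation.

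The accuracy of a unit vector $\hat u$ for $v_s$ is its *alignment* $(\hat u^\top v_s)^2/p$.

## 3 Methodology

The protocol converts batches into direct noisy observations of the directions. A *report* is a triple $(s,g,y)$, treated as if $y$ were $\sqrt g\,v_s$ plus independent standard Gaussian noise. The hint is the report $(1,g_0,y_0)$.

Given reports $(s_i,g_i,y_i)$, let $\Gamma(s)=\sum_{i:s_i=s}g_i$. On any finite range of times containing those involved, put $\mathbf K=[K(s-s')]$ and

$$
\Sigma(\Gamma)=\mathbf K\{I+\operatorname{diag}(\Gamma)\mathbf K\}^{-1},\qquad
\hat v_s=\sum_i\Sigma(\Gamma)_{s,s_i}\sqrt{g_i}\,y_i,\qquad
\mathfrak m_s(\Gamma)=1-\Sigma(\Gamma)_{ss}.\tag{2}
$$

For exact Gaussian observations, these are the posterior covariance of each coordinate, the posterior mean and its limiting alignment. Let $\varphi(m)=m/(1+\lambda m)$.

**Algorithm 1** (node $\ell$, round $t$, with $N$ sweeps). Each stored batch carries subspaces $U\subset\mathbb R^p$ and $A\subset\mathbb R^{n_\ell}$ and a number $m^-$, all initially zero.

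1. Add the reports that have arrived to those already held.
2. Repeat the following sweep $N$ times. Compute $\hat v_s$ and $m_s=\mathfrak m_s(\Gamma)$, for $s\le t$, from all reports held. Then *visit* each batch $X=X_{\ell,s}$ for which $m_s>m^-$:
   - Take unit vectors $u\propto P_U^\perp\hat v_s$ and $\alpha\propto P_A^\perp Xu$. Adjoin $u$ to $U$ and $\alpha$ to $A$.
   - With the enlarged $U$, create and keep the report $(s,g,y)$ given by
   $$g=\kappa_\ell\{\varphi(m_s)-\varphi(m^-)\},\qquad y=P_U^\perp X^\top\alpha+\sqrt g\,\hat v_s .$$
   - Set $m^-=m_s$.
3. Transmit the new reports. Estimate the direction of $v_s$ by $\hat v_s/|\hat v_s|$, using all reports held.

If a vector to be normalized vanishes, any unit vector in the relevant subspace is used. Entries of $y$ are clipped to $[-p,p]$ and rounded to multiples of $1/p$. The numbers $g$ and the schedule of visits are deterministic, so each message has $O(p\log p)$ bits.

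The projections ensure that a repeated visit draws on noise that has not been used before. This is the orthogonalized form of AMP (Montanari and Wu, 2024), here arranged according to the delays.

As $N\to\infty$, the total weight $\gamma_\ell^t(s)$ extracted from $X_{\ell,s}$ by round $t$ is described by

$$
\begin{gathered}
\Gamma_\ell^t=g_0\mathbf 1_{\{1\}}+\sum_{j=1}^L\gamma_j^{\,t-d_{j\ell}},\qquad m_\ell^t(s)=\mathfrak m_s(\Gamma_\ell^t),\\
\gamma_\ell^t(s)=\kappa_\ell\,\varphi\big(m_\ell^t(s)\big)\,\mathbf 1\{1\le s\le t\},
\end{gathered}\tag{3}
$$

with $\gamma^t_\ell=0$ for $t\le0$. Since $d_{\ell\ell}=0$, this is a fixed-point equation $\gamma_\ell^t=\Psi_\ell^t(\gamma_\ell^t)$ on $\mathbb R_+^t$, in which the other nodes enter through earlier rounds.

## 4 Theoretical Results

The argument has three parts.

- Section 4.1 analyses Algorithm 1.
- Section 4.2 shows that no subquadratic protocol improves on it.
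- Section 4.3 determines the long-run behaviour of (3).

In the first two parts we fix a horizon $T$, and $\theta=(v_s,a_{j,s})_{j\le L,\,s\le T}$ denotes all latent variables.

### 4.1 State Evolution

**Lemma 1 (The recursion).**

(i) Equation (3) has a unique nonnegative solution. It is nondecreasing in $t$, and $\gamma_\ell^t(s)>0$ for $1\le s\le t$. If $0\le f\le\Psi_\ell^t(f)$, then $f\le\gamma_\ell^t$.

(ii) With $m_s=m_\ell^t(s)$ and $\Sigma=\Sigma(\Gamma_\ell^t)$,
$$\rho\Big(\Big[\frac{\kappa_\ell\,\Sigma_{ss'}^2}{(1+\lambda m_s)(1+\lambda m_{s'})}\Big]_{s,s'\le t}\Big)<1 .$$

(iii) The weights $\Gamma$ held by node $\ell$ just before and just after its last sweep of round $t$ are at most $\Gamma_\ell^t$. Both converge to $\Gamma_\ell^t$ as $N\to\infty$.

For the analysis, we fill in the components that a visit projects away. Let $A$ be the subspace before the visit and $U^+$ the subspace after it. With auxiliary independent standard Gaussian vectors $\zeta',\xi'$, define the *completed responses*

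$$
\tilde w=P_A^\perp Xu+P_A(\Theta u+\zeta'),\qquad
\tilde y=P_{U^+}^\perp X^\top\alpha+P_{U^+}(\Theta^\top\alpha+\xi').
$$

For $e=(\ell,t)$, let $\mathcal C_e=\{(j,s):1\le s\le t-d_{j\ell}\}$ be its past cone. Let $\mathcal G_e$ consist of $y_0$ and the completed responses of all visits made by node $j$ during round $s$, for $(j,s)\in\mathcal C_e$. It determines all reports and subspaces produced in the cone. The *residual data* and *residual signal* at $e$ are

$$
X^\perp=(P_A^\perp X_{\ell,s}P_U^\perp)_{s\le t},\qquad \Theta^\perp=(P_A^\perp\Theta_{\ell,s}P_U^\perp)_{s\le t},
$$

where each batch uses its own subspaces at the end of round $t$.

**Lemma 2 (Gaussian approximation).** Fix $N$.

(i) There are independent standard Gaussian vectors $\zeta,\xi$, one pair for each visit and independent of $(\theta,y_0)$, with the following property. At a visit to $X_{\ell,s}$, put $h=\lambda(m_s-m^-)$ and define the *ideal responses*
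$$w^\circ=\sqrt h\,a_{\ell,s}+\zeta,\qquad y^\circ=\sqrt g\,v_s+\xi .$$
Then $|\tilde w-w^\circ|+|\tilde y-y^\circ|+|y-y^\circ|=o_{\mathbb P}(\sqrt p)$.

(ii) Given $(\theta,\mathcal G_e)$, the residual noise $X^\perp-\Theta^\perp$ is standard Gaussian on the residual subspaces. The pair $(\mathcal G_e,X^\perp)$ determines $X_{\ell,1},\dots,X_{\ell,t}$.

(iii) Let $\hat\theta$ be the posterior mean formula for ideal responses, evaluated at $\mathcal G_e$. For any discrete random variable $\Pi$ there is a centred Gaussian vector $\theta^\circ$, independent of $(\mathcal G_e,\Pi)$ and having the ideal posterior covariance, such that
$$\mathbb E|\theta-\hat\theta-\theta^\circ|^2\le C\,I(\theta;\Pi\mid\mathcal G_e)+o(p).$$

### 4.2 Optimality among All Protocols

Run an arbitrary deterministic protocol alongside Algorithm 1 on the same data. Let $\Pi_e$ be its messages in $\mathcal C_e$, and put

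$$
I_e=I(\theta;\Pi_e\mid\mathcal G_e),\qquad J_e=I(\theta;\Pi_e\mid\mathcal G_e,X^\perp).
$$

These measure what the protocol adds to Algorithm 1, for an outside observer and for the node itself. We show that both are negligible on the scale $p$.

**Lemma 3 (The residual signal is invisible).** There are numbers $\delta_N\to0$ such that, for large $N$ and every random element $Y$,
$$\mathbb E\big\|\mathbb E[\Theta^\perp\mid\mathcal G_e,X^\perp,Y]\big\|_F^2\le C\,I(\theta;Y\mid\mathcal G_e,X^\perp)+\delta_Np+o(p).$$

**Lemma 4 (Compression).** If $B=o(p^2)$, then for large $N$,
$$I_e\le J_e+C\sqrt{p\,(J_e+\delta_Np)}+o(p).$$

**Lemma 5 (Causality).** For $e=(\ell,t)$,
$$J_e\le\sum_{j\ne\ell}I_{(j,\,t-d_{j\ell})},$$
where terms with a nonpositive round are zero.

**Remark 1.** Lemma 4 is the main step, and the only place where message length matters. The residual data carry information of order $p$ about $\theta$, even though the node cannot turn it into a direction. This information lies in the anisotropy of the posterior, and pooling raw data exploits it. The lemma shows that it cannot be conveyed in $o(p^2)$ bits.

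**Theorem 1 (Exact optimal accuracy).** Under Assumptions 1–3, fix a node $\ell$, a round $t$ and a target time $s\ge1$.

(a) Consider any protocols with $B=o(p^2)$. Let $Q$ be an orthogonal projector of rank at most $\lceil\sqrt p\rceil$ computed from the information of node $\ell$ in round $t$. Then
$$\mathbb E\Big(|Qv_s|/\sqrt p-\sqrt{m_\ell^t(s)}\Big)_+^2\longrightarrow0 .$$
In particular, every estimator satisfies $\limsup_p\mathbb E(\hat u^\top v_s)^2/p\le m_\ell^t(s)$.

(b) The alignment of Algorithm 1 converges in probability to a constant, which tends to $m_\ell^t(s)$ as $N\to\infty$.

By a diagonal argument, exceeding $m_\ell^t(s)$ by a fixed amount requires $\Omega(p^2)$ bits. The theorem also identifies what a small fresh batch can say about the current eigenvalue.

**Corollary 1 (Optimal attenuation law).** Let $B=o(p^2)$ and $m=m_\ell^t(t)$. Suppose that node $\ell$ also receives a fixed number $n$ of observations from $N(0,I_p+\lambda'v_tv_t^\top/p)$, with $\lambda'\ge0$ unknown and bounded. Up to total variation $o(1)$, these observations and the node's information can be jointly simulated, without knowing $\lambda'$, from $n$ independent $N(0,1+\lambda'm)$ variables. Projecting the observations on the output of Algorithm 1 attains this experiment as $p\to\infty$ and then $N\to\infty$.

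Thus the split-sample Rayleigh quotient used by Yan et al. (2026) is asymptotically sufficient for such a batch, provided it is evaluated along the right direction.

### 4.3 The Tracking Threshold

Let $\Omega(z)=[\kappa_jz^{-d_{j\ell}}]_{\ell,j}$, so that (1) reads $\Lambda=\inf_{z\ge1}\hat q(z)\rho(\Omega(z))$.

**Theorem 2 (Network phase transition).** Under Assumptions 1–3, the following hold for every $g_0>0$ and every node $\ell$.

(a) If $\Lambda<1$, then $m_\ell^t(t-k)\to0$ as $t\to\infty$, for every fixed lag $k$.

(b) If $\Lambda>1$, then $\liminf_{t\to\infty}m_\ell^t(t)>0$. For $L\ge2$, a positive lower limit is already achieved by Algorithm 1 with a fixed $N$ and visits restricted to a fixed number of recent batches. Each node then sends a bounded number of vectors per round.

For Markov drift the converse does not depend on the order of limits.

**Corollary 2.** Let $K(k)=r^{|k|}$ with $0<r<1$, and let $\Lambda<1$ and $B=o(p^2)$. Then every estimator of $v_{t_p}$ computed in round $t_p$ has expected alignment $o(1)$, however fast or slowly $t_p\to\infty$.

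**Remark 2.** Formula (1) has the form of a spreading-speed criterion (Biggins, 1976; Weinberger, 1982). Knowing the direction at one time makes nearby batches useful, and these reveal the direction a little later. Knowledge therefore advances along the time axis as a front, slowed by every exchange between nodes. Tracking succeeds when this front keeps up with the present.

## 5 Consequences for Network Design

Put
$$\Lambda_{\rm loc}=\hat q(1)\max_\ell\kappa_\ell,\qquad \Lambda_{\rm pool}=\hat q(1)\sum_\ell\kappa_\ell .$$
For $L=1$ the message length is irrelevant. Theorems 1 and 2 therefore show that $\Lambda_{\rm loc}$ governs the best isolated node and $\Lambda_{\rm pool}$ governs the pooled stream. This is the stationary Wishart counterpart of the criterion of Yang, Sen and Lu (2026). With unlimited messages, every node holds the pooled stream after $\bar d$ rounds. It can then track with that fixed lag whenever $\Lambda_{\rm pool}>1$.

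**Corollary 3.** Let $L\ge2$ and $\hat q(1)<\infty$.

(i) If $\hat q(z)<\infty$ for some $z>1$, then $\Lambda_{\rm loc}<\Lambda<\Lambda_{\rm pool}$. Otherwise $\Lambda=\Lambda_{\rm pool}$ for all delays.

(ii) Suppose that all delays between distinct nodes equal $d$ and that $\Lambda_{\rm loc}<1<\Lambda_{\rm pool}$. Put $b_\ell=\kappa_\ell\hat q(z)$, and let $x(z)>0$ solve
$$\sum_\ell\frac{b_\ell}{b_\ell+x(1-b_\ell)}=1,$$
with $x(z)=\infty$ if some $b_\ell\ge1$. Then $\Lambda>1$ for $d<d_*$ and $\Lambda<1$ for $d>d_*$, where
$$d_*=\inf_{z>1}\frac{\log x(z)}{\log z}.$$
This critical delay is finite exactly in the first case of (i).

(iii) For equal delays, $\Lambda$ is Schur-convex in $(\kappa_1,\dots,\kappa_L)$. For a given total data rate, the balanced network is the least favourable.

For example, let $K(k)=r^{|k|}$, so that
$$\hat q(z)=\frac{1-r^4}{(1-r^2z)(1-r^2/z)},\qquad 1\le z<r^{-2}.$$
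Split a total $\kappa$ equally among $L$ nodes with $d=1$. Then $\rho(\Omega(z))=\kappa\{1+(L-1)/z\}/L$. As $L\to\infty$,
$$\Lambda\to\frac{4r^2\kappa}{1-r^4}=\frac{4r^2}{(1+r^2)^2}\,\Lambda_{\rm pool}.$$
Even a delay of one round can therefore raise the required amount of data by an arbitrarily large factor.

## 6 Discussion

Across the whole range from $O(p\log p)$ to $o(p^2)$ bits, additional bandwidth does not improve the limiting accuracy. In that range, performance is determined by the delays, the drift and the distribution of data among nodes.

The results have several limitations. Attainability is proved with $p\to\infty$ before $t\to\infty$, with known parameters and an initial hint. The critical case $\Lambda=1$ is not decided. Corollary 1 concerns the current eigenvalue and small batches, and does not rule out learning a constant $\lambda$ from traces accumulated over many rounds. Several spikes, non-Gaussian data and budgets $B\sim bp^2$ remain open.

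## Appendix A. Proofs for Section 4.1

We use the inequality of Talagrand (1996). If $\mu$ is Gaussian with covariance at most $\sigma^2I$, then the quadratic Wasserstein distance satisfies
$$W_2^2(\nu,\mu)\le2\sigma^2\,\mathrm{KL}(\nu\|\mu)\quad\text{for every }\nu .\tag{4}$$

For invertible $\mathbf K$ we have $\Sigma(\Gamma)=(\mathbf K^{-1}+\operatorname{diag}\Gamma)^{-1}$. Hence $\mathfrak m_s$ is concave, vanishes at $0$, and has derivatives $\partial\mathfrak m_s/\partial\Gamma(s')=\Sigma(\Gamma)_{ss'}^2$. These facts extend to singular $\mathbf K$ by continuity. They give

$$
\sum_{s'}\Sigma(\Gamma)_{ss'}^2\Gamma(s')\le\mathfrak m_s(\Gamma)\le\sum_{s'}q(s-s')\Gamma(s'),\qquad
\mathfrak m_s(\Gamma)\ge\frac{q(s-s')\Gamma(s')}{1+\Gamma(s')}.\tag{5}
$$

The last bound follows by discarding all weights except $\Gamma(s')$.

### Proof of Lemma 1

**Step 1 (existence and comparison).** We argue by induction on $t$. The map $\Psi=\Psi_\ell^t$ is continuous, increasing and bounded. Its iterates from $0$ therefore increase to its smallest fixed point $\gamma$. Since $g_0>0$ and $q(1)>0$, (5) gives $\gamma(1)>0$, then $\gamma(2)>0$, and so on.

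Let $0\le f\le\Psi(f)$, and let $\beta$ be the largest number in $(0,1]$ with $\gamma\ge\beta f$. If $\beta<1$, equality holds at some $s$ with $f(s)>0$. Write $\Psi_s(f)=\kappa_\ell\varphi(m)$, where $m>0$. Concavity of $\mathfrak m_s$ and strict concavity of $\varphi$ give
$$\gamma(s)\ge\Psi_s(\beta f)\ge\kappa_\ell\varphi(\beta m)>\beta\kappa_\ell\varphi(m)\ge\beta f(s),$$
a contradiction. Thus $f\le\gamma$, which also proves uniqueness. Taking $f=\gamma_\ell^{t-1}$ proves monotonicity in $t$.

**Step 2 (stability).** The matrix in (ii) is similar to $F=[\kappa_\ell\Sigma_{ss'}^2/(1+\lambda m_s)^2]$. By (5),
$$(F\gamma)(s)\le\gamma(s)/(1+\lambda m_s)<\gamma(s).$$
Since $F$ is nonnegative and $\gamma$ is positive, $\rho(F)<1$.

**Step 3 (finitely many sweeps).** A sweep applies $\Psi$, with the other nodes' weights replaced by their values under Algorithm 1. By induction these values lie below, and converge to, those in (3). All iterates therefore stay below $\gamma$. For each fixed $k$, the lower limit as $N\to\infty$ of each of the last two iterates is at least $\Psi^k(0)$. Let $k\to\infty$. ∎

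### Proof of Lemma 2

**Step 1 (conditioning).** We use the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Order the visits chronologically. Suppose that, given $\theta$, $y_0$ and the earlier responses, the matrices $P_A^\perp ZP_U^\perp$ of the different batches are independent and standard Gaussian on their subspaces. At a visit,
$$P_A^\perp XP_U^\perp=(P_A^\perp Xu)u^\top+\alpha\,(P_{U^+}^\perp X^\top\alpha)^\top+P_{A^+}^\perp XP_{U^+}^\perp .$$

The three terms lie in orthogonal subspaces. The vector $u$ is known before the first term is revealed, and $\alpha$ is known before the second. So the supposition persists. Moreover,
$$\tilde w=\Theta u+\zeta,\qquad\tilde y=\Theta^\top\alpha+\xi,\tag{6}$$
where each of $\zeta,\xi$ is standard Gaussian and independent of $\theta$ and of everything revealed earlier.

By the triangle inequality for delays, visits in $\mathcal C_e$ use only reports from $\mathcal C_e$. Applying the argument to these visits alone proves (ii).

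**Step 2 (induction over visits).** Assume (i) for all earlier visits. Then every value of $\hat v_s$ computed so far is within $o_{\mathbb P}(\sqrt p)$ of its ideal version.

The ideal vectors have i.i.d. coordinates, and a node's reports only accumulate. Hence the ideal values of $\hat v_s$ at successive visits to a batch are conditional expectations of $v_s$ along an increasing filtration. Their increments are uncorrelated with each other and with $v_s-\hat v_s$, and have positive variances.

The space $U$ is spanned by the earlier values of $\hat v_s$. Call the last of them $\hat v_s^-$, with $\hat v_s^-=0$ at the first visit. The law of large numbers gives, in norm,
$$u=\frac{\hat v_s-\hat v_s^-}{\sqrt{p(m_s-m^-)}}+o_{\mathbb P}(1),\qquad P_{U^+}v_s=\hat v_s+o_{\mathbb P}(\sqrt p).\tag{7}$$
Thus $\sqrt{\lambda/p}\,v_s^\top u\to\sqrt h$ in probability, which proves the claim for $\tilde w$.

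The space $A^+$ is spanned by the responses $\tilde w$ of this batch, whose weights $h$ sum to $\lambda m_s$. Write $a=a_{\ell,s}$, and let $\hat a$ be its ideal posterior mean. Again by the law of large numbers,
$$P_{A^+}a=\hat a+o_{\mathbb P}(\sqrt p),\qquad |P_{A^+}a|^2/n_\ell\to\lambda\varphi(m_s).\tag{8}$$
It follows that
$$\frac\lambda p(a^\top\alpha)^2=\frac\lambda p\big(|P_{A^+}a|^2-|P_Aa|^2\big)\to g .$$
The sign of $a^\top\alpha$ is positive with probability tending to one, because $a^\top P_A^\perp\tilde w=\sqrt h\,|P_A^\perp a|^2+o_{\mathbb P}(p)$. This proves the claim for $\tilde y$.

Finally, before rounding, $y=P_{U^+}^\perp\tilde y+\sqrt g\,\hat v_s$. The claim for $y$ follows from (7) and $|P_{U^+}\xi|=O_{\mathbb P}(1)$. This argument applies to any deterministic schedule of visits.

**Step 3 (relative entropy).** Let $P$ be the law of $(\theta,\mathcal G_e)$, and $P^\circ$ its law under ideal responses. By (6) and the chain rule,
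$$\mathrm{KL}(P\|P^\circ)=\frac12\sum_{\rm visits}\mathbb E\big[\,|\Theta u-\sqrt h\,a|^2+|\Theta^\top\alpha-\sqrt g\,v_s|^2\big]=o(p).$$
Here Step 2 gives convergence in probability. After division by $p$, each integrand is bounded by a polynomial in $|\theta|^2/p$, which gives uniform integrability. Consequently
$$\mathbb E\,\mathrm{KL}\big(P_{\theta\mid\mathcal G_e,\Pi}\,\big\|\,P^\circ_{\theta\mid\mathcal G_e}\big)\le I(\theta;\Pi\mid\mathcal G_e)+o(p).$$
The second measure is Gaussian with mean $\hat\theta$ and deterministic covariance at most $T\cdot I$. Applying (4) conditionally proves (iii). ∎

## Appendix B. Proofs for Section 4.2

### B.1 Two auxiliary lemmas

For a random vector $V$, side information $\mathcal G$ and independent $Z\sim\mathcal N$, put
$$D(V\mid\mathcal G)=\mathbb E\,\mathrm{KL}(P_{V+Z\mid\mathcal G}\|\mathcal N)=\tfrac12\mathbb E|V|^2-I(V;V+Z\mid\mathcal G).$$
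The first lemma is a version of the known Wasserstein continuity of mutual information.

**Lemma 6.** Suppose that $\mathbb E|V|^2,\mathbb E|V'|^2\le\sigma^2$ and $\mathbb E|V-V'|^2\le\epsilon^2\sigma^2$, where $0<\epsilon\le1/2$. Then $|D(V\mid\mathcal G)-D(V'\mid\mathcal G)|\le3\epsilon\sigma^2$.

*Proof.* Split $Z=Z_1+Z_2$ into independent parts with variances $1-\epsilon$ and $\epsilon$. Reveal $V'+Z_1$ and $V-V'+Z_2$ separately. The first is equivalent to two independent observations of $V'$, with signal-to-noise ratios $1$ and $\epsilon/(1-\epsilon)$.

Information is subadditive over independent channels, and a Gaussian channel carries at most half its signal energy. Hence
$$I(V;V+Z\mid\mathcal G)\le I(V';V'+Z\mid\mathcal G)+\frac{\epsilon\sigma^2}{2(1-\epsilon)}+\frac{\epsilon\sigma^2}2 .$$
Exchange $V$ and $V'$, and note that $\big|\mathbb E|V|^2-\mathbb E|V'|^2\big|\le2\epsilon\sigma^2$. ∎

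**Lemma 7 (Subcritical models).** Let $V=(\sqrt{\lambda_s/p}\,a_sv_s^\top)_{s\le t}$. Here the $a_s\sim N(0,I_n)$ are independent, $(v_s)\sim N(0,\Sigma\otimes I_p)$ is independent of them, and $p/n\to c$. If $\rho([\lambda_s\lambda_{s'}\Sigma_{ss'}^2/c])<1$, then $D(V)=o(p)$.

*Proof.* We use Corollary 1 of Reeves (2020), in the arXiv numbering, for a Gaussian prior and a diagonal coupling matrix. In terms of $D$ it says the following. Let $x_1,\dots,x_{n_0}$ be i.i.d. $N(0,C_0)$ in a fixed dimension, let $S_{\alpha\beta}\ge0$, and let $V_0=(\sqrt{S_{\alpha\beta}/n_0}\,x_{i\alpha}x_{j\beta})_{i,j,\alpha,\beta}$. Then

$$
\frac{2D(V_0)}{n_0}\to\max_{0\preceq Q\preceq C_0}\ \inf_{R\succeq0}\Big\{\operatorname{tr}RC_0-\log\det(I+RC_0)+\sum_{\alpha,\beta}S_{\alpha\beta}Q_{\alpha\alpha}Q_{\beta\beta}-\operatorname{tr}RQ\Big\}.\tag{9}
$$

Take a large integer $k_2$, and put $n_0=\lceil p/k_2\rceil$, $k_1=\lfloor k_2/c\rfloor+1$ and $S_s=\lambda_s/(k_2-1)$. Let each $x_i$ consist of $k_1$ independent copies of one coordinate of $(a_s)_s$ and $k_2$ independent copies of one coordinate of $(v_s)_s$. Set $S_{\alpha\beta}=S_s$ when $\alpha$ is an $a$-index and $\beta$ a $v$-index of the same time $s$, and zero otherwise.

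For large $p$, this model has at least as many rows and columns as the original, and at least as strong a signal. By data processing, $D(V)\le D(V_0)$.

Given $Q$, let $b_s$ be the sum of its diagonal entries over the $a$-indices of time $s$. Choose $R$ diagonal, equal to $b_s/k_1$ on those indices and to $S_sb_s$ on the $v$-indices of time $s$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the braces in (9) are at most
$$\frac1{2k_1}\Big\{k_1k_2\sum_{s,s'}S_sS_{s'}\Sigma_{ss'}^2b_sb_{s'}-\sum_sb_s^2\Big\}.$$
As $k_2\to\infty$, $k_1k_2S_sS_{s'}\to\lambda_s\lambda_{s'}/c$. For $k_2$ large, the display is therefore nonpositive for every $Q$. ∎

### B.2 Proof of Lemma 3

Write $\mathcal G=\mathcal G_e$.

**Step 1 (the residual model is nearly null).** Take $\theta^\circ$ from Lemma 2(iii) with $\Pi$ constant, and put $\Theta^\circ=(\sqrt{\lambda/p}\,a^\circ_{\ell,s}v_s^{\circ\top})_{s\le t}$. This is independent of $\mathcal G$.

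By (8), $P_A^\perp a_{\ell,s}=a_{\ell,s}^\circ+o_{\mathbb P}(\sqrt p)$. By (7), $P_U^\perp v_s$ differs from $v_s^\circ$ by $o_{\mathbb P}(\sqrt p)$ plus the change of $\hat v_s$ during the last sweep. The squared norm of that change, divided by $p$, tends to the corresponding change of $\mathfrak m_s$. This vanishes as $N\to\infty$, by Lemma 1(iii). Uniform integrability gives
$$\lim_{N\to\infty}\limsup_{p\to\infty}\ p^{-1}\mathbb E\|\Theta^\perp-\Theta^\circ\|_F^2=0 .$$

The signal $\Theta^\circ$ has the form required in Lemma 7. As $N\to\infty$, its parameters converge to $\lambda_s=\lambda/(1+\lambda m_\ell^t(s))$ and $\Sigma=\Sigma(\Gamma_\ell^t)$. By Lemma 1(ii), there is $\eta>0$ such that $\sqrt{1+\eta}\,\Theta^\circ$ is subcritical for all large $N$. Lemmas 6 and 7 yield
$$D_e:=D(\sqrt{1+\eta}\,\Theta^\perp\mid\mathcal G)\le\delta'_Np+o(p),\qquad\delta_N'\to0 .$$

**Step 2 (an extra observation).** Let $X''=\sqrt\eta\,\Theta^\perp+Z''$, with new independent noise on the residual subspaces. Given $\mathcal G$, a rotation turns $(X^\perp,X'')$ into an observation of $\sqrt{1+\eta}\,\Theta^\perp$ and pure noise. The chain rule therefore gives $\mathbb E\,\mathrm{KL}(P_{X''\mid\mathcal G,X^\perp}\|\mathcal N)\le D_e$.

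Conditioning also on $Y$ increases the left side by $I(X'';Y\mid\mathcal G,X^\perp)$, which is at most $I(\theta;Y\mid\mathcal G,X^\perp)$. The relative entropy of any law from $\mathcal N$ is at least half the squared norm of its mean. Hence
$$\frac\eta2\,\mathbb E\big\|\mathbb E[\Theta^\perp\mid\mathcal G,X^\perp,Y]\big\|_F^2\le D_e+I(\theta;Y\mid\mathcal G,X^\perp).\qquad∎$$

### B.3 Proof of Lemma 4

All laws in this proof are conditional on $\mathcal G_e$, and all expectations average over it. Write $X=X^\perp$, $\Theta=\Theta^\perp$ and $\Pi=\Pi_e$. Note that $H(\Pi)\le LTB$.

**Step 1 (a nearby data set independent of the messages).** We have $\mathbb E\,\mathrm{KL}(P_X\|\mathcal N)\le\frac12\mathbb E\|\Theta\|_F^2\le Cp$. Hence $\mathbb E\,\mathrm{KL}(P_{X\mid\Pi}\|\mathcal N)\le H(\Pi)+Cp$.

Couple $P_{X\mid\Pi}$ optimally with $P_X$, and draw $X'$ from this coupling given $(X,\Pi)$, using new randomness. Then $X'$ has the law of $X$ and is independent of $\Pi$. It is also independent of $\theta$ given $(X,\Pi)$. Put $\Delta=X-X'$. By (4) and the triangle inequality,
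$$\mathbb E\|\Delta\|_F^2\le C(B+p).\tag{10}$$
Since $X$ and $X'$ have the same law, each batch also satisfies
$$\mathbb E\|\Delta_s\|_{op}^2\le4\,\mathbb E\|X_{\ell,s}\|_{op}^2\le Cp.\tag{11}$$

**Step 2 (the transport inequality).** By Lemma 2(ii), the posterior of $\theta$ given $X=x$ is
$$\mu_x(d\theta)=\mathcal Z(x)^{-1}\exp\{\langle\Theta,x\rangle-\tfrac12\|\Theta\|_F^2\}\,P_\theta(d\theta).$$
Let $\nu$ be the posterior given $(X,\Pi)$. Then $P_{\theta\mid\Pi}=\mathbb E[\nu\mid\Pi]$. Since $X'$ is independent of $\Pi$, we also have $P_\theta=\mathbb E[\mu_{X'}\mid\Pi]$. Joint convexity of relative entropy gives

$$
\begin{aligned}
I_e&\le\mathbb E\,\mathrm{KL}(\nu\|\mu_{X'})\\
&=\mathbb E\,\mathrm{KL}(\nu\|\mu_X)+\mathbb E\langle\Theta,X-X'\rangle-\mathbb E\log\mathcal Z(X)+\mathbb E\log\mathcal Z(X').
\end{aligned}
$$

Both $\mathbb E\log\mathcal Z(X)$ and $\mathbb E\log\mathcal Z(X')$ equal the finite number $\mathbb E\,\mathrm{KL}(P_X\|\mathcal N)$, so they cancel. Thus
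$$I_e\le J_e+\mathbb E\langle\Theta,\Delta\rangle .\tag{12}$$

**Step 3 (reduction to rank one).** Let $k=\lceil\sqrt{B+p}\,\rceil=o(p)$ and $\epsilon=k/p$. Let $F_s$ be spanned by $k$ leading right singular vectors of $\Delta_s$. By (10),
$$\mathbb E\|\Delta_sP_{F_s}^\perp\|_{op}^2\le C(B+p)/k=o(p).$$

Write $\Theta_s=xy^\top$ with $|y|=1$. Choose, as a function of $\Delta_s$, an $\epsilon$-net of the unit sphere of $F_s$ with at most $(3/\epsilon)^k$ points. Let $\omega_s$ be a net point nearest to the direction of $P_{F_s}y$, chosen arbitrarily if that vector vanishes. Then $|P_{F_s}y-\omega_s\omega_s^\top y|\le2\epsilon$, so

$$
\langle\Theta_s,\Delta_s\rangle\le\langle\Theta_s,\Delta_s\omega_s\omega_s^\top\rangle+\|\Theta_s\|_F\big(\|\Delta_sP_{F_s}^\perp\|_{op}+2\epsilon\|\Delta_s\|_{op}\big).
$$

The last term has expectation $o(p)$.

**Step 4 (conclusion).** Put $Y=(\Pi,X',(\omega_s)_{s\le t})$. Given $(X,\Pi)$, the variable $X'$ carries no information about $\theta$. Therefore
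$$I(\theta;Y\mid\mathcal G_e,X)\le J_e+tk\log(3/\epsilon)=J_e+o(p).$$
The matrix $\Delta_s\omega_s\omega_s^\top$ is a function of $(X,Y)$, and its Frobenius norm is at most $\|\Delta_s\|_{op}$. Cauchy–Schwarz, (11) and Lemma 3 give
$$\sum_s\mathbb E\langle\Theta_s,\Delta_s\omega_s\omega_s^\top\rangle\le C\sqrt{p\,\{J_e+\delta_Np+o(p)\}} .$$
Substitute this in (12). ∎

### B.4 Proof of Lemma 5

The argument adapts the comparison of internal and external information (Barak et al., 2013) to past cones.

**Step 1 (chain rule).** Order the messages in $\Pi_e$ by round, breaking ties by node. For a message $M$, let $\Pi_<$ denote its predecessors. Then
$$J_e=\sum_MI(\theta;M\mid\mathcal B),\qquad\mathcal B=(\mathcal G_e,X^\perp,\Pi_<).$$
By Lemma 2(ii), messages of node $\ell$ are determined by $\mathcal B$ and contribute zero.

**Step 2 (restricting the conditioning).** Let $M$ come from $j\ne\ell$, and put $e_j=(j,t-d_{j\ell})$. By Assumption 3, $\mathcal C_{e_j}\subset\mathcal C_e$, and the two cones contain the same rounds of node $j$. Let $\mathcal S$ consist of $\mathcal G_{e_j}$ and the predecessors of $M$ in $\mathcal C_{e_j}$. Then $\mathcal S$ is part of $\mathcal B$.

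Let $\Xi_j$ be the data and auxiliary noise of node $j$, and $\Xi_{-j}$ those of all other nodes. They are independent given $(\theta,y_0)$. Reveal the responses in $\mathcal S$ in order, and then its messages in order. Each item is a function of $\theta$, the earlier items, and just one of $\Xi_j$ and $\Xi_{-j}$. Conditioning on such an item preserves conditional independence. Hence $\Xi_j$ and $\Xi_{-j}$ are independent given $(\theta,\mathcal S)$.

Every response and message of node $j$ in $\mathcal B$ belongs to $\mathcal S$. So $\mathcal B$ is a function of $(\theta,\mathcal S,\Xi_{-j})$, whereas $M$ is a function of $(\mathcal S,\Xi_j)$. Thus $H(M\mid\theta,\mathcal B)=H(M\mid\theta,\mathcal S)$. Since $H(M\mid\mathcal B)\le H(M\mid\mathcal S)$,
$$I(\theta;M\mid\mathcal B)\le I(\theta;M\mid\mathcal S).$$
As $M$ ranges over the messages of node $j$, the right sides are distinct terms in the chain rule for $I_{e_j}$. Summing over $M$ and $j$ proves the lemma. ∎

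### B.5 Proof of Theorem 1

Part (b) follows from Lemma 2(i), the law of large numbers and Lemma 1(iii).

For (a), take $T\ge\max(s,t)$. All bounds above are uniform over deterministic protocols, so we may condition on the seed.

Approximate $Q$ within $1/p$ in operator norm by a projector of the same rank, taken from a fixed net with $\exp\{O(p^{3/2}\log p)\}$ elements. Append its index to $M_{\ell,t}$. The messages still have $o(p^2)$ bits. We may therefore assume that $Q$ is a function of $\Pi_e$, where $e=(\ell,t)$.

Lemmas 4 and 5 and induction on the round give
$$\lim_{N\to\infty}\limsup_{p\to\infty}I_e/p=0 .$$
Apply Lemma 2(iii) with $\Pi=\Pi_e$, and let $\hat v_s$ and $v_s^\circ$ be the components of $\hat\theta$ and $\theta^\circ$. Then
$$|Qv_s|\le|\hat v_s|+|Qv_s^\circ|+|v_s-\hat v_s-v_s^\circ| .$$
The first term, divided by $\sqrt p$, converges in $L^2$ to a constant that is at most $\sqrt{m_\ell^t(s)}$. The second has mean square at most $\lceil\sqrt p\rceil$, because $v_s^\circ$ is independent of $Q$. The third has mean square at most $CI_e+o(p)$. The left side does not depend on $N$, so letting $p\to\infty$ and then $N\to\infty$ proves (a). ∎

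### B.6 Proof of Corollary 1

Let $Y$ be the node's information and $v=v_t$. Write the new observations as $\sqrt{\lambda'/p}\,b_iv$ plus standard Gaussian noise, with $b\sim N(0,I_n)$. Let $Q$ project onto $\lceil\sqrt p\rceil$ leading eigenvectors of $\mathbb E[vv^\top\mid Y]$, and put $w=Qv$. For a conditionally independent copy $(b',v',w')$,
$$\mathbb E\big[(v^\top v'-w^\top w')^2\mid Y\big]\le(\mathbb E[|v|^2\mid Y])^2/\sqrt p=o_{\mathbb P}(p^2).$$

Compare the observations with those obtained by replacing $v$ by $w$. Restrict both mixtures to the event $E=\{|b|^2+|v|^2/p\le R\}$. Their densities relative to $\mathcal N$, given $Y$, have mean squared $L^2(\mathcal N)$ distance
$$\mathbb E\,\mathbf 1_E\mathbf 1_{E'}\big\{e^{\lambda'(b^\top b')v^\top v'/p}-e^{\lambda'(b^\top b')w^\top w'/p}\big\}\to0 .$$
Letting $R\to\infty$ shows that the replacement costs $o(1)$ in total variation. By Theorem 1(a), shrinking $w$ to have norm at most $\sqrt{pm}$ also costs $o(1)$.

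The law of $(Y,w)$ does not depend on $\lambda'$. Given this pair, only the components along $w$ are informative, and they have variance $1+\lambda'|w|^2/p$. Each can be generated from $x\sim N(0,1+\lambda'm)$ as $\sqrt\pi\,x+\sqrt{1-\pi}\,x'$, where $x'$ is standard normal and $\pi=|w|^2/(pm)$. If $m=0$, take $\pi=0$. Attainment follows from Theorem 1(b). ∎

## Appendix C. Proofs for Sections 4.3 and 5

### Proof of Theorem 2

**Step 1 (extinction).** Choose $z\ge1$ with $\hat q(z)\rho(\Omega(z))<1$. Put $S_\ell^t=\sum_{s\ge1}z^{s-t}m_\ell^t(s)$ for $t\ge1$, and $S_\ell^t=0$ otherwise. These sums are finite by (5). Using (5) and $\gamma_j^t\le\kappa_jm_j^t$,

$$
S_\ell^t\le\hat q(z)\Big\{g_0z^{1-t}+\sum_j\kappa_jz^{-d_{j\ell}}S_j^{\,t-d_{j\ell}}\Big\}.\tag{13}
$$

The matrix $I-\hat q(z)\Omega(z)$ has a nonnegative inverse. If $z>1$, summing (13) over $t\le T$ bounds $\sum_{t\le T}S_\ell^t$ uniformly in $T$. Hence $m_\ell^t(t-k)\le z^kS_\ell^t\to0$.

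If $z=1$, then $S_\ell^t$ is nondecreasing in $t$, and (13) shows that it is bounded. So $\sup_tm_\ell^t(s)$ is summable in $s$, which again proves (a).

**Step 2 (a supercritical finite window).** Let $\Lambda>1$. On pairs of a node and an integer age, define the weights
$$\mathcal L\big((\ell,a),(j,a')\big)=\kappa_\ell\,q(a'+d_{j\ell}-a).$$
We claim that the restriction $\mathcal L_W$ to ages $0,\dots,W$ has spectral radius above one for large $W$.

Truncate $q$ to $|k|\le R$, where $R\ge1$, and put $\Lambda_R(z)=\hat q_R(z)\rho(\Omega(z))$. Since $\Lambda_R(z)\ge zq(1)\min_\ell\kappa_\ell$, the sets $\{z\ge1:\Lambda_R(z)\le1\}$ are compact. They decrease to the empty set, so one of them is empty. Fix that $R$. For $z<1$ we have $\Lambda_R(z)\ge\Lambda_R(1)$. Hence $\Lambda_R$ attains its minimum $\Lambda_0>1$ over $(0,\infty)$ at some $z_0\ge1$.

For the truncated weights, the matrix $\big[\sum_{a'}\mathcal L((\ell,0),(j,a'))z^{a'}\big]_{\ell,j}$ is positive and has Perron root $\Lambda_R(z)$. Let $\psi$ be its right Perron vector at $z_0$. Then
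$$\mathcal L\big((\ell,a),(j,a')\big)\,z_0^{a'-a}\,\frac{\psi_j}{\Lambda_0\psi_\ell}$$
are transition probabilities. The stationary mean of the age increment is the derivative of $\log\Lambda_R$ with respect to $\log z$ at $z_0$, which is zero.

Fix $\epsilon>0$. By the law of large numbers for finite Markov chains, the $n$-step walks from $(1,0)$ that end at an age in $[-\epsilon n,\epsilon n]$ have total $\mathcal L$-weight at least $C^{-1}\Lambda_0^nz_0^{-\epsilon n}$, for large $n$. One endpoint carries a fraction at least $1/(Cn)$ of this weight.

From that endpoint one can return to $(1,0)$ in at most $\epsilon n+\bar d+1$ steps, each of weight at least $q(1)\min_\ell\kappa_\ell$. For small $\epsilon$ and large $n$, we obtain closed walks of a common length with total weight above one. These walks have bounded range, so after a translation they fit in a window $\{0,\dots,W\}$. A power of $\mathcal L_W$ then has a diagonal entry above one, which proves the claim.

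**Step 3 (persistence).** Take $W\ge\bar d$, so that $\mathcal L_W$ is irreducible. Let $\mathcal L_Wf=\beta f$, with $f>0$ and $\beta>1$. For $t>W+\bar d$, put
$$\Gamma^\epsilon=\epsilon\sum_j\sum_{a'=0}^Wf_j(a')\,\mathbf 1_{\{t-d_{j\ell}-a'\}} .$$
For small $\epsilon$, and uniformly in $t$ by stationarity,

$$
\kappa_\ell\,\varphi\big(\mathfrak m_{t-a}(\Gamma^\epsilon)\big)=\beta\epsilon f_\ell(a)+O(\epsilon^2)\ge\epsilon f_\ell(a),\qquad0\le a\le W.\tag{14}
$$

By Lemma 1(i), we may decrease $\epsilon$ so that
$$\gamma_\ell^t(t-a)\ge\epsilon f_\ell(a)\quad\text{for all }\ell\text{ and }0\le a\le W\tag{15}$$
holds for $W<t\le W+\bar d$.

Suppose that (15) holds in the $\bar d$ rounds preceding $t$. By (14), the vector $\bar f$ with entries $\epsilon f_\ell(a)$ at times $t-a$, and zero elsewhere, satisfies $\bar f\le\Psi_\ell^t(\bar f)$. Lemma 1(i) gives (15) in round $t$. Therefore $m_\ell^t(t)\ge\epsilon f_\ell(0)/\kappa_\ell$ for all $t>W$.

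**Step 4 (boundedly many vectors).** Let $L\ge2$. Split $\mathcal L_W=\mathcal L_0+\mathcal L_1$ into its terms with $j=\ell$ and with $j\ne\ell$. Irreducibility gives $\rho(\mathcal L_0)<\beta$, so
$$f=\sum_{k\ge0}\beta^{-k-1}\mathcal L_0^k\mathcal L_1f .$$
Hence $\sum_{k<N}\mathcal L_0^k\mathcal L_1f>f$ entrywise for some $N$.

Run Algorithm 1 with this $N$, visiting only batches of age at most $W$. If its weights satisfy (15) in the preceding $\bar d$ rounds, then $N$ sweeps produce weights at least
$$\epsilon\sum_{k<N}\mathcal L_0^k\mathcal L_1f-O(\epsilon^2)\ge\epsilon f$$
for small $\epsilon$. Every batch receives positive weight in the round of its arrival, by (5). The induction of Step 3 therefore applies. ∎

### Proof of Corollary 2

Fix $T$, and relabel the rounds so that $t_p$ becomes $T$. Reveal $v_0$ to all nodes. By the Markov property, the original hint and all earlier data and messages can be generated from $v_0$ and a shared seed.

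Moreover, $v_0/\sqrt{1-r^2}$ is a hint for $v_1$ with $g_0=r^2/(1-r^2)$. By Theorem 1(a), the expected alignment is at most $m_\ell^T(T)+o(1)$. Let $T\to\infty$ and apply Theorem 2(a). ∎

### Proof of Corollary 3

The function $\hat q(z)\rho(\Omega(z))$ is lower semicontinuous and tends to infinity with $z$, so its infimum is attained.

(i) We have $\hat q(z)\ge\hat q(1)$ and $\rho(\Omega(z))>\max_\ell\kappa_\ell$, so $\Lambda>\Lambda_{\rm loc}$. If $\hat q$ is finite near $1$, then $\hat q'(1)=0$ by symmetry, while $\rho(\Omega(z))$ has a negative derivative at $1$. Thus $\Lambda<\Lambda_{\rm pool}$. Otherwise only $z=1$ contributes to the infimum.

(ii) If some $b_\ell\ge1$, then $\hat q(z)\rho(\Omega(z))>1$. Otherwise, note that $\hat q(z)\Omega(z)$ is $(1-z^{-d})\operatorname{diag}(b)$ plus the positive rank-one matrix $z^{-d}\mathbf 1b^\top$. Its Perron root minus one therefore has the sign of
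$$\sum_\ell\frac{b_\ell}{b_\ell+z^d(1-b_\ell)}-1,$$
which is the sign of $x(z)-z^d$. Together with $\Lambda_{\rm pool}>1$, this gives the criterion. Since $\Lambda_{\rm loc}<1$, $x(z)$ is finite for some $z>1$ exactly when $\hat q$ is finite for some $z>1$.

(iii) For $z\ge1$, the matrix $E=(1-z^{-d})I+z^{-d}\mathbf 1\mathbf 1^\top$ is positive semidefinite, and
$$\rho(\Omega(z))=\big\|E^{1/2}\operatorname{diag}(\kappa)E^{1/2}\big\|_{op}.$$
This is convex and symmetric in $\kappa$, hence Schur-convex. An infimum of Schur-convex functions is Schur-convex. ∎
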